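\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\Sig}{\mathrm{SigVaR}}
\newcommand{\Red}{\mathrm{RedVaR}}

\title{The Price of Monotonicity in Weakly Convex Approximations\\ for Chance-Constrained Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how accurate a conservative approximation of a single chance constraint can be for a given amount of nonconvexity. We consider all law-invariant, translation-equivariant upper bounds on the value-at-risk (VaR) that are $K$-weakly convex in the supremum norm. The error is the part of the risk level $\alpha$ left unused, in the worst case over bounded constraint values with density at most $L$. Let $N=\alpha K/L\ge 6$. We prove that every monotone approximation overestimates VaR by at least $(\log N-3)/K$ at every such distribution, and so has error at least $(L/K)(\log N-3)$. The SigVaR approximation of Cao and Zavala, suitably tuned, comes within $5L/K$ of this error. We then show that monotonicity is the cause of the logarithm. An explicit nonmonotone approximation has error at most $2.46\,L/K$, and no approximation in the class has error below $1.5\,L/K$. The sample average version of the new approximation is a smooth nonlinear program of the same size as that of the conditional value-at-risk.
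\end{abstract}

\section{Problem Definition and Setting}

Consider the chance-constrained program (CC-P)
\begin{subequations}\label{eq:ccp}
\begin{align}
\min_{x\in\mathcal X}\;\;&\varphi(x)\\
\text{s.t.}\;\;&\Prob\big(f(x,\Xi)\le 0\big)\ge 1-\alpha,\label{eq:cc}
\end{align}
\end{subequations}
where $\mathcal X\subseteq\Real^d$, the functions $\varphi$ and $f$ are smooth in $x$, and $\alpha\in(0,1)$. We write $\mathcal X(\alpha)$ for its feasible set. The probability space is atomless, and the constraint value $Z=f(x,\Xi)$ belongs to the space $L^\infty$ of bounded random variables, whose norm we denote by $\|\cdot\|$. Let $F_Z$ be the distribution function of $Z$ and let $q_Z(u):=\min\{t:F_Z(t)\ge u\}$ be its quantile function, which is left-continuous. With $\VaR(Z):=q_Z(1-\alpha)$, the chance constraint (CC) \eqref{eq:cc} reads $\VaR(Z)\le0$. The level $\alpha$ is fixed and is omitted from the names of risk measures.

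A conservative approximation replaces VaR by a larger functional that is easier to optimize. The best convex choice is the conditional value-at-risk (CVaR); see \cite{ns} and \cite[Theorem 4.67]{fs}. Greater accuracy therefore requires nonconvexity. Nonconvex proposals include differences of convex functions (DC) \cite{hong}, smooth sigmoids \cite{geletu}, kernel-smoothed quantiles \cite{pena}, and CVaR with optimized scenario-wise scaling \cite{jiang}.

Cao and Zavala \cite{cz} introduced SigVaR, which is built from a truncated sigmoid with parameters $\mu$ and $\tau$. When $F_Z$ is $L$-Lipschitz, they bound its error in probability by
\begin{equation}\label{eq:czbound}
\frac{L\log(2+\mu)}{\tau}+\frac2\mu .
\end{equation}
For the best $\mu$ this is of order $(\log\tau)/\tau$. They report that large $\tau$ makes the problem numerically difficult, and they leave that difficulty open. Their bound raises two questions. Must every accurate approximation be strongly nonconvex? Is the logarithm a defect of the sigmoid?

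We answer both questions, measuring nonconvexity by the modulus $K$ of weak convexity in the supremum norm. We allow any law-invariant, translation-equivariant upper bound on VaR; it need not be generated by an approximation of the indicator function. Put $N=\alpha K/L$ and suppose $N\ge6$. Over constraint values with $L$-Lipschitz distribution function, the smallest worst-case error lies between
\[
\frac LK(\log N-3)\quad\text{and}\quad\frac LK\log(1+N)
\]
if the approximation is monotone, and between $1.5\,L/K$ and $2.46\,L/K$ if it need not be. SigVaR is monotone and has modulus at most $\tau$. Thus no monotone approximation improves the leading term of the optimized bound \eqref{eq:czbound}, even by a constant factor. An explicit nonmonotone approximation, which we call RedVaR, removes the logarithm.

We know of no earlier lower bound of this kind for chance constraints with $K>0$. The closest results concern smoothings of the maximum of $n$ numbers. Samakhoana and Grimmer \cite{sg} show that a convex overestimator that is $1$-smooth in the supremum norm has error at least $(0.8145-o(1))\log n$ at some point. For other order statistics, sigmoidal smoothings and bounds on their derivatives appear in \cite{bao}. A large error at an unspecified point does not suffice here, because that point may represent a distribution with very large density. Our main tool is a maximum principle that also controls the spacing of the coordinates of the point. It borrows the exponential potential and the random signs used in prediction with expert advice \cite{cbl}. The monotone member of the RedVaR family is the tail conditional entropic risk measure of B\"auerle and Shushi \cite{bs} with a negative parameter.

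Section \ref{sec:review} defines the modulus and the error and reviews existing approximations. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:red} introduces RedVaR and states the resulting trade-off. Sections \ref{sec:comp} and \ref{sec:example} give its sample formulation and an example, and Section \ref{sec:final} concludes.

\section{Background on CC Approximations}\label{sec:review}

An \emph{approximation} is a functional $R:L^\infty\to\Real$ that satisfies the following assumption. It replaces \eqref{eq:cc} by $R(f(x,\Xi))\le0$.

\begin{assumption}\label{asm}
For all $Z\in L^\infty$ and $t\in\Real$:
(i) $R(Z)$ depends only on the law of $Z$;
(ii) $R(Z+t)=R(Z)+t$;
(iii) $R(Z)\ge\VaR(Z)$.
\end{assumption}

We call $R$ \emph{monotone} if $Z\le Z'$ almost surely implies $R(Z)\le R(Z')$. By (ii), a monotone approximation is $1$-Lipschitz. Condition (ii) also gives $R(Z)=\inf\{t:R(Z-t)\le0\}$. Hence $R$ is determined by the set of variables that it accepts, and the quantities below cannot be changed by rescaling the constraint.

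The \emph{modulus} $K(R)\in[0,\infty]$ is the smallest $K\ge 0$ such that
\begin{equation}\label{eq:modulus}
R(Z+H)+R(Z-H)-2R(Z)\ge-K\|H\|^2\qquad\text{for all }Z,H\in L^\infty .
\end{equation}
To interpret it, let $R$ be $\Lambda$-Lipschitz and suppose $\|\nabla_xf\|_2\le1$ and $\|\nabla^2_xf\|_2\le M$. Taylor expansion of $f$ shows that
\[
x\mapsto R(f(x,\Xi))+\tfrac12\big(K(R)+\Lambda M\big)\|x\|_2^2
\]
is convex. For affine $f$ we have $M=0$, and no smaller constant works for all such $f$: take $f=Z+xH$ with $\|H\|=1$. Weak convexity constants of this kind govern the step sizes and complexity bounds of proximal methods \cite{dd}.

We bound moduli by \emph{touching from below}. Suppose that for all $Z,H$ there is a smooth function $\rho$ with $\rho(s)\le R(Z+sH)$, $\rho(0)=R(Z)$ and $\rho''\ge-K\|H\|^2$. Then the left side of \eqref{eq:modulus} is at least $\rho(1)+\rho(-1)-2\rho(0)$, and so $K(R)\le K$.

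Let $\mathcal Z_L$ be the set of $Z\in L^\infty$ for which $F_Z$ is $L$-Lipschitz. The \emph{error} of $R$ is
\begin{equation}\label{eq:error}
\epsilon_L(R):=\sup_{Z\in\mathcal Z_L}\big\{\alpha-\Prob(Z>R(Z))\big\}.
\end{equation}
This is the largest part of the risk level that is unused when the approximate constraint is active. If $Z\in\mathcal Z_L$ and $R(Z)>0$, then $\Prob(Z>0)\ge\alpha-\epsilon_L(R)$. Consequently, if $f(x,\Xi)\in\mathcal Z_L$ for all $x\in\mathcal X$ and $\epsilon_L(R)<\epsilon<\alpha$, then
\begin{equation}\label{eq:sandwich}
\mathcal X(\alpha-\epsilon)\subseteq\{x\in\mathcal X:R(f(x,\Xi))\le0\}\subseteq\mathcal X(\alpha).
\end{equation}
Throughout, $K$ and $L$ are positive and finite, and $N:=\alpha K/L$.

\subsection{CVaR Approximation}

We use two standard formulas \cite{ru,fs}:
\begin{equation}\label{eq:cvar}
\CVaR(Y)=\min_{t\in\Real}\big\{t+\alpha^{-1}\E[Y-t]_+\big\}=\alpha^{-1}\max_{\Prob(A)=\alpha}\E[Y1_A].
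\end{equation}
The maximum is attained at any \emph{tail event} of $Y$. This is an event $A$ of probability $\alpha$ such that, for some constant $c$, we have $Y\ge c$ on $A$ and $Y\le c$ off $A$. On an atomless space there is always one with $c=\VaR(Y)$. CVaR is a monotone approximation of modulus zero.

\subsection{DC and Kernel Approximations}

Let $\psi\ge1_{[0,\infty)}$ be continuous and nondecreasing, with limit $0$ at $-\infty$. The constraint $\E[\psi(Z)]\le\alpha$ corresponds to the monotone approximation
\[
R_\psi(Z):=\inf\{t:\E[\psi(Z-t)]\le\alpha\}.
\]
The DC approximation \cite{hong} and the conservatively shifted kernel approximation of \cite{pena} use functions with $\psi\le1_{(-\delta,\infty)}$ for some $\delta>0$. They satisfy $R_\psi\le\VaR+\delta$, so their error is at most $L\delta$, without a logarithm. Corollary \ref{cor:dc} will show that their modulus is infinite.

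\subsection{SigVaR Approximation}

For $\mu,\tau>0$, the approximation of \cite{cz} is $\Sig^{\mu,\tau}:=R_\psi$ with
\[
\psi=[k]_+,\qquad k(z):=\frac{2(1+\mu)}{\mu+e^{-\tau z}}-1 .
\]
The error estimate in the next lemma is that of \cite[Lemma 2]{cz}, with a factor $\alpha$ retained. We add the bound on the modulus.

\begin{lemma}\label{lem:sig}
We have $K(\Sig^{\mu,\tau})\le\tau$ and $\epsilon_L(\Sig^{\mu,\tau})\le L\tau^{-1}\log(2+\mu)+2\alpha/\mu$.
\end{lemma}

\begin{proof}
Fix $Z,H$ and put $t_0=\Sig^{\mu,\tau}(Z)$. By continuity, $\E[\psi(Z-t_0)]=\alpha$. Let $A=\{k(Z-t_0)>0\}$ and define $\rho(s)$ by
\[
\E\big[k(Z+sH-\rho(s))1_A\big]=\alpha .
\]
Since $k'>0$, there is a unique solution, it lies within $|s|\|H\|$ of $t_0$, and it is smooth in $s$. Since $k1_A\le\psi$, we have $\rho(s)\le\Sig^{\mu,\tau}(Z+sH)$, with equality at $s=0$.

Differentiating once shows that $\rho'$ is the mean of $H$ under the probability with density proportional to $k'1_A$, where $k'$ is evaluated at $Z+sH-\rho(s)$. We have $k''/k'=\tau(e^{-\tau z}-\mu)/(e^{-\tau z}+\mu)\ge-\tau$. Differentiating again gives
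\[
\rho''=\frac{\E[k''\,(H-\rho')^21_A]}{\E[k'1_A]}\ge-\tau\,\frac{\E[k'\,(H-\rho')^21_A]}{\E[k'1_A]}\ge-\tau\|H\|^2,
\]
because the last quotient is a variance of $H$. This proves the first claim.

Let $\delta=\tau^{-1}\log(2+\mu)$. The function $\psi$ vanishes on $(-\infty,-\delta]$, is at most $1$ on $(-\delta,0]$, and is at most $1+2/\mu$ everywhere. For $Z\in\mathcal Z_L$ it follows that $\alpha\le L\delta+(1+2/\mu)\Prob(Z>t_0)$. As $\Prob(Z>t_0)\le\alpha$, the second claim follows.
\end{proof}

The choice $\tau=K$, $\mu=2N$ gives modulus at most $K$ and
\begin{equation}\label{eq:sigtuned}
\epsilon_L(\Sig^{2N,K})\le\frac LK\big(\log(1+N)+1+\log2\big).
\end{equation}

\section{Lower Bounds}\label{sec:lower}

\subsection{Monotone Approximations}

The argument starts from a variable whose upper tail is concentrated at one point. Conservatism forces $R$ to be at least that point. We split the tail into $n$ blocks and spread them until $R$ exceeds the lowest block by about $(\log n)/K$. If consecutive blocks stay within $1/K$ of each other, the result can be placed below any variable in $\mathcal Z_L$, and monotonicity transfers the excess to that variable. The following lemma does the spreading.

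Let $\mathcal D_n$ be the set of $y\in\Real^n$ whose consecutive order statistics differ by at most $1$.

\begin{lemma}\label{lem:max}
Let $G:\Real^n\to\Real$ be continuous. Suppose that, for all $y,h\in\Real^n$ and $t\in\Real$,
\[
G(y+t\mathbf 1)=G(y)+t,\qquad G(y+h)+G(y-h)-2G(y)\ge-\|h\|_\infty^2 .
\]
Then there is $y\in\mathcal D_n$ with $\min_iy_i=0$ and $G(y)\ge G(0)+\log n-2.8$.
\end{lemma}

\begin{proof}
Define
\[
p_i(y):=\frac{e^{-y_i}}{\sum_je^{-y_j}},\qquad D(y):=\sum_ip_i(y)^2,\qquad
\Phi(y):=G(y)+\log\sum_ie^{-y_i}+\frac52D(y).
\]
The function $\Phi$ is continuous and is unchanged by adding a multiple of $\mathbf 1$ to $y$. The set $\{y\in\mathcal D_n:\min_iy_i=0\}$ is compact. Hence $\Phi$ has a maximizer $y$ over $\mathcal D_n$ with $\min_iy_i=0$. Relabel the coordinates so that $0=y_1\le\dots\le y_n$, and write $p_i$ and $D$ for the values at $y$. We will show that the largest weight $p_1$ exceeds $1/13$.

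\emph{Feasible directions.} Partition $\{1,\dots,n\}$ into maximal runs $C$ of consecutive indices along which $y_{i+1}-y_i=1$. Runs may be singletons. Let $h\in\{-1,1\}^n$ be constant on each run. Passing from $y$ to $y+sh$ preserves the differences that equal $1$. The other consecutive differences lie in $[0,1)$, so they stay in $[-1,1]$ for small $|s|$. A sequence with steps in $[-1,1]$ cannot jump over an interval longer than $1$. Thus $y+sh\in\mathcal D_n$ for small $s$ of either sign.

\emph{Second-order condition.} Put $m=\sum_ip_ih_i$ and $\tilde m=\sum_ip_i^2h_i$. Since $e^{-sh_i}=\cosh s-h_i\sinh s$, we have
\[
\frac{\sum_ie^{-y_i-sh_i}}{\sum_ie^{-y_i}}=\cosh s-m\sinh s,\qquad
D(y+sh)=\frac{D\cosh2s-\tilde m\sinh2s}{(\cosh s-m\sinh s)^2}.
\]
At $s=0$, the logarithm of the first expression has second derivative $1-m^2$. The second expression has second derivative $2D+6Dm^2-8m\tilde m$. Divide the inequality $\Phi(y+sh)+\Phi(y-sh)-2\Phi(y)\le0$ by $s^2$, apply the hypothesis on $G$, and let $s\to0$. This gives
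\[
-1+(1-m^2)+\tfrac52\big(2D+6Dm^2-8m\tilde m\big)\le0,
\]
and therefore $m^2+20\,m\tilde m\ge5D$. Now average over independent uniform signs on the runs. With $w_C=\sum_{i\in C}p_i$ and $d_C=\sum_{i\in C}p_i^2$, we obtain
\begin{equation}\label{eq:avg}
\sum_Cw_C^2+20\sum_Cw_Cd_C\ge5D .
\end{equation}

\emph{Weights of runs.} Along a run the weights form a geometric sequence with ratio $e^{-1}$. For a run of length $\ell$ this gives
\[
w_C\le\frac{p_1}{1-e^{-1}},\qquad
\frac{w_C^2}{d_C}=\frac{1+e^{-1}}{1-e^{-1}}\cdot\frac{1-e^{-\ell}}{1+e^{-\ell}}<\frac52 .
\]
Since $\sum_Cd_C=D$, inequality \eqref{eq:avg} implies $\frac52+20\max_Cw_C\ge5$. Hence $\max_Cw_C\ge1/8$, and $p_1\ge(1-e^{-1})/8>1/13$.

\emph{Conclusion.} We have $\sum_ie^{-y_i}=1/p_1$ and $D\le p_1$. Therefore
\[
G(y)-\log p_1+\tfrac52p_1\ge\Phi(y)\ge\Phi(0)\ge G(0)+\log n .
\]
The convex function $-\log p+\frac52p$ is below $2.8$ at $p=1/13$ and at $p=1$, and hence on the interval between them.
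\end{proof}

The resulting bound holds at each distribution separately.

\begin{theorem}\label{thm:mono}
Let $R$ be a monotone approximation with $K(R)\le K$. Let $Z\in L^\infty$ and $v=\VaR(Z)$, and suppose that
\begin{equation}\label{eq:onepoint}
F_Z(v+s)\le1-\alpha+Ls\qquad\text{for all }s\ge0,
\end{equation}
as is the case for every $Z\in\mathcal Z_L$. Then
\[
R(Z)\ge\VaR(Z)+\frac{\log N-3}{K}.
\]
Moreover, $\epsilon_L(R)\ge(L/K)(\log N-3)$.
\end{theorem}

\begin{proof}
If $N\le e^3$, both claims follow from Assumption \ref{asm}(iii). Otherwise let $n=\lfloor N\rfloor$. Then $n\ge20$ and $\log n\ge\log N-0.05$. By law invariance we may take $Z=q_Z(U)$, with $U$ uniform on $(0,1)$.

Fix $\beta\in(\alpha,1)$ and put $u_j=1-\beta+(j-1)\beta/n$. Let $B_0=\{U\le u_1\}$ and $B_j=\{u_j<U\le u_{j+1}\}$ for $1\le j\le n$. Set
\[
c_\beta:=\min_{1\le j\le n}\Big\{q_Z(u_j)-\frac{j-1}K\Big\},
\]
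and choose $M$ so large that $c_\beta+(n-M)/K\le-\|Z\|$. For $y\in\Real^n$ with mean $\bar y$, define
\[
X(y):=\frac1K\Big((\bar y-M)1_{B_0}+\sum_{j=1}^ny_j1_{B_j}\Big),\qquad G(y):=K\,R(X(y)).
\]
The map $X$ is affine. It satisfies $X(y+t\mathbf 1)=X(y)+t/K$ and $\|X(y+h)-X(y)\|\le\|h\|_\infty/K$. Thus $G$ meets the hypotheses of Lemma \ref{lem:max}. The variable $X(0)$ equals zero on an event of probability $\beta>\alpha$, so $G(0)\ge K\,\VaR(X(0))\ge0$.

Let $y$ be the point given by the lemma. The events $B_1,\dots,B_n$ have equal probabilities, so $G$ is symmetric and we may sort $y$ in increasing order. Then $0\le y_j\le j-1$. It follows that $X(y)+c_\beta\le q_Z(u_j)\le Z$ on $B_j$ for $j\ge1$. By the choice of $M$, we also have $X(y)+c_\beta\le Z$ on $B_0$. Monotonicity gives
\[
R(Z)\ge c_\beta+\frac{G(y)}K\ge c_\beta+\frac{\log N-3}K .
\]
Let $\beta\downarrow\alpha$. Then $u_j$ increases to $\bar u_j=1-\alpha+(j-1)\alpha/n$, and $q_Z(u_j)\to q_Z(\bar u_j)$ by left-continuity. Condition \eqref{eq:onepoint} gives
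\[
q_Z(\bar u_j)\ge v+\frac{(j-1)\alpha}{nL}\ge v+\frac{j-1}K .
\]
Hence $\lim c_\beta\ge v$, which proves the first claim.

For $Z$ uniform on $[0,1/L]$ we have
\begin{equation}\label{eq:unif}
\alpha-\Prob(Z>R(Z))=\min\{\alpha,\;L(R(Z)-v)\}.
\end{equation}
Since $(L/K)(\log N-3)\le(L/K)N=\alpha$, the second claim follows.
\end{proof}

\noindent\textbf{Remark:} SigVaR also matches the pointwise bound. Its function $\psi$ satisfies $\psi\le(1+2/\mu)1_{(-\delta,\infty)}$ with $\delta=\tau^{-1}\log(2+\mu)$, so
\[
\Sig^{\mu,\tau}(Z)\le q_Z\Big(1-\alpha+\frac{2\alpha}{\mu+2}\Big)+\frac{\log(2+\mu)}\tau .
\]
Fix $Z\in\mathcal Z_L$ with density bounded away from zero near $\VaR(Z)$, and take $\tau=K$ and $\mu=2N$. As $K\to\infty$, SigVaR exceeds $\VaR(Z)$ by $(\log K+O(1))/K$. No monotone approximation of modulus at most $K$ gains more than $O(1/K)$ over it, even one designed for this particular $Z$.

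\begin{corollary}\label{cor:dc}
If a monotone approximation satisfies $R\le\VaR+\delta$ for a constant $\delta$, then $K(R)=\infty$.
\end{corollary}

\begin{proof}
If $K(R)\le K<\infty$, Theorem \ref{thm:mono} gives $K\delta\ge\log(\alpha K/L)-3$ for every $L>0$. This fails for small $L$.
\end{proof}

\subsection{General Approximations}

Without monotonicity, the spreading must end exactly at the law of $Z$. This still yields a bound of order $L/K$.

\begin{theorem}\label{thm:gen}
Let $R$ be an approximation with $K(R)\le K$, and let $N\ge6$. If $Z$ is uniform on $[0,1/L]$, then $R(Z)\ge\VaR(Z)+3/(2K)$. Consequently, $\epsilon_L(R)\ge1.5\,L/K$.
\end{theorem}

\begin{proof}
Let $v=\VaR(Z)$ and $w=6/K\le\alpha/L$. Fix $a\in(0,v)$, so that $[a,a+w)\subseteq[0,1/L]$. On the event $B=\{a\le Z<a+w\}$, the binary expansion of $(Z-a)/w$ gives
\[
Z=a+\frac w2+\sum_{i\ge1}H_i,\qquad H_i=2^{-i-1}w\,\sigma_i ,
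\]
where the $\sigma_i$ are independent uniform signs conditionally on $B$. Set $H_i=0$ off $B$, and let $Z_j=Z-\sum_{i\le j}H_i$. The variables $Z_j+H_j=Z_{j-1}$ and $Z_j-H_j$ have the same law. By \eqref{eq:modulus},
\[
R(Z_{j-1})\ge R(Z_j)-\tfrac12Kw^24^{-j-1}.
\]
Summing gives $R(Z)\ge R(Z_j)-Kw^2/24$.

The event $\{Z\ge a\}$ has probability greater than $\alpha$, and on it $Z_j\ge a+w/2-2^{-j-1}w$. Thus $R(Z_j)\ge\VaR(Z_j)\ge a+w/2-2^{-j-1}w$. Letting $j\to\infty$ and then $a\uparrow v$, we obtain
\[
R(Z)\ge v+\frac w2-\frac{Kw^2}{24}=v+\frac3{2K}.
\]
The error bound follows from \eqref{eq:unif}.
\end{proof}

\section{RedVaR Approximation}\label{sec:red}

For $\tau>0$ and $r\in[0,1)$, define
\begin{equation}\label{eq:g}
g_{r,\tau}(z):=\frac{e^{-r\tau z}-e^{-\tau z}}{(1-r)\tau}.
\end{equation}
This function has the sign of $z$ and is increasing on $(-\infty,0]$. Replacing $f$ by $g_{r,\tau}(f)$ therefore leaves the CC unchanged. Our proposal is to apply CVaR after this replacement:
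\begin{equation}\label{eq:redcon}
\CVaR\big(g_{r,\tau}(f(x,\Xi))\big)\le0 .
\end{equation}
For $r=0$, all violations contribute to \eqref{eq:redcon}, and they have probability close to $\alpha$. For $r>0$ the function $g_{r,\tau}$ returns to zero as $z\to\infty$. Essentially only violations of size $O(1/\tau)$ then contribute, and they have probability $O(L/\tau)$. This difference removes the logarithm.

Borrowing a term from robust statistics, we call the associated functional the \emph{redescending value-at-risk}:
\begin{equation}\label{eq:red}
\Red^{r,\tau}(Z):=\frac1{(1-r)\tau}\log\frac{T_{r\tau}(Z)}{T_\tau(Z)},\qquad
T_c(Z):=\int_{1-\alpha}^1e^{-c\,q_Z(u)}\,du .
\end{equation}
It is Lipschitz with constant $(1+r)/(1-r)$. It is the average over $c\in[r\tau,\tau]$ of $-\partial_c\log T_c(Z)$, which is the Esscher premium \cite{buhlmann} of the tail of $Z$ with parameter $-c$. For $r=0$ it is monotone and equals the tail conditional entropic risk measure of \cite{bs}, where CVaR is combined with increasing transformations. Constraint \eqref{eq:redcon} can also be read as a scenario-wise scaling in the spirit of \cite{jiang}, with the factors prescribed as $g_{r,\tau}(z)/z$.

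\begin{lemma}\label{lem:red}
$\Red^{r,\tau}$ satisfies Assumption \ref{asm} and has modulus at most $\tau/(1-r)$. Moreover, $\Red^{r,\tau}(Z)\le0$ if and only if $\CVaR(g_{r,\tau}(Z))\le0$.
\end{lemma}

\begin{proof}
Write $R=\Red^{r,\tau}$, $g=g_{r,\tau}$ and $v=\VaR(Z)$. Law invariance is clear, and $T_c(Z+t)=e^{-ct}T_c(Z)$ gives (ii). Since $q_Z\ge v$ on $[1-\alpha,1)$, we have $T_{r\tau}(Z)\ge e^{(1-r)\tau v}T_\tau(Z)$, which is (iii).

For an event $A$ of probability $\alpha$, put
\[
R_A(Z):=\frac1{(1-r)\tau}\log\frac{\E[e^{-r\tau Z}1_A]}{\E[e^{-\tau Z}1_A]} .
\]
Then $R_A(Z)\le0$ if and only if $\E[g(Z)1_A]\le0$. Let $A_Z$ be a tail event of $Z$ with threshold $v$, so that $R(Z)=R_{A_Z}(Z)$.

If $\CVaR(g(Z))\le0$, then $\E[g(Z)1_{A_Z}]\le0$ by \eqref{eq:cvar}, and so $R(Z)\le0$. Conversely, suppose $R(Z)\le0$. Then $v\le0$. Because $g$ increases on $(-\infty,0]$ and $g\ge0=g(0)$ on $[0,\infty)$, we have $g(Z)\ge g(v)$ on $A_Z$ and $g(Z)\le g(v)$ off $A_Z$. Thus $A_Z$ is also a tail event of $g(Z)$, and $\alpha\,\CVaR(g(Z))=\E[g(Z)1_{A_Z}]\le0$.

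Apply this equivalence to $Z-R(Z)$. By \eqref{eq:cvar}, $\E[g(Z-R(Z))1_A]\le0$ for every $A$ of probability $\alpha$. Equivalently, $R_A(Z)\le R(Z)$ for all such $A$ and all $Z$. Hence $\rho(s):=R_{A_Z}(Z+sH)$ touches $R(Z+sH)$ from below at $s=0$. The second derivative of $s\mapsto\log\E[e^{-c(Z+sH)}1_A]$ is $c^2$ times a variance of $H$, so it lies in $[0,c^2\|H\|^2]$. Therefore $\rho''\ge-\tau\|H\|^2/(1-r)$.
\end{proof}

\subsection{Relationship with CC-P}

\begin{lemma}\label{lem:rederr}
For $0<r<1$ and $\tau>0$,
\[
\epsilon_L(\Red^{r,\tau})\le\frac{L\log(1/r)}{(1-r)\tau},\qquad
\epsilon_L(\Red^{0,\tau})\le\frac L\tau\log\Big(1+\frac{\alpha\tau}L\Big).
\]
\end{lemma}

\begin{proof}
Let $Z\in\mathcal Z_L$, $r\in[0,1)$ and $g=g_{r,\tau}$. After a translation, $\Red^{r,\tau}(Z)=0$. Define $s\ge0$ by $Ls=\alpha-\Prob(Z>0)$, so that $F_Z(0)=1-\alpha+Ls$. By \eqref{eq:red},
\[
0=\int_{1-\alpha}^1g(q_Z(u))\,du=\int_0^{Ls}g\big(q_Z(F_Z(0)-u)\big)\,du+\E[g(Z)1_{\{Z>0\}}].
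\]
The Lipschitz condition gives $F_Z(-u/L)\ge F_Z(0)-u$, that is, $q_Z(F_Z(0)-u)\le-u/L$. Since $g$ increases on $(-\infty,0]$,
\begin{equation}\label{eq:balance}
0\le L\int_{-s}^0g(z)\,dz+\E[g(Z)1_{\{Z>0\}}].
\end{equation}

If $r>0$, the last term is at most $L\int_0^\infty g$, because $Z$ has density at most $L$ and $g\ge0$ on $(0,\infty)$. Hence $\int_{-s}^\infty g\ge0$. This means $e^{r\tau s}/r\ge e^{\tau s}$, which is the first bound.

If $r=0$, then $g\le1/\tau$, so the last term of \eqref{eq:balance} is at most $(\alpha-Ls)/\tau$. The integral equals $s/\tau-(e^{\tau s}-1)/\tau^2$. Hence $e^{\tau s}-1\le\alpha\tau/L$, which is the second bound.
\end{proof}

\noindent\textbf{Remark:} In \cite{cz}, $F_Z$ is assumed Lipschitz only near zero. This gives $|F_Z(t)-F_Z(0)|\le L|t|$ for all $t$, with a suitable $L$. Suppose only this condition, with $r>0$ and $\Red^{r,\tau}(Z)=0$. Inequality \eqref{eq:balance} remains valid, and integration by parts gives $\E[e^{-r\tau Z}1_{\{Z>0\}}]\le L/(r\tau)$. It follows that $e^{\tau s}\le1+e^{r\tau s}/r$. The unused risk is then at most $L\log(1+1/r)/((1-r)\tau)$, which is still of order $L/\tau$.

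\medskip
We can now state the trade-off between conservatism and nonconvexity.

\begin{theorem}\label{thm:main}
Let $N=\alpha K/L\ge6$. Let $\epsilon^*$ be the infimum of $\epsilon_L(R)$ over all $R$ that satisfy Assumption \ref{asm} and $K(R)\le K$. Let $\epsilon^*_{\rm mon}$ be the infimum over those that are also monotone. Then
\[
\log N-3\;\le\;\frac KL\,\epsilon^*_{\rm mon}\;\le\;\log(1+N),
\qquad\qquad
1.5\;\le\;\frac KL\,\epsilon^*\;<\;2.46 .
\]
The upper bounds hold for $\Red^{0,K}$ and $\Red^{2/7,\,5K/7}$, respectively. In addition, $\Sig^{2N,K}$ has modulus at most $K$ and error at most $\epsilon^*_{\rm mon}+5L/K$.
\end{theorem}

\begin{proof}
The lower bounds are Theorems \ref{thm:mono} and \ref{thm:gen}. With $\tau=(1-r)K$, Lemma \ref{lem:red} gives modulus at most $K$. For $r=0$, Lemma \ref{lem:rederr} gives the first upper bound. For $r=2/7$ it gives the constant
\[
\frac{\log(1/r)}{(1-r)^2}=\frac{49}{25}\log\frac72=2.455\ldots
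\]
The last claim follows from Lemma \ref{lem:sig} and \eqref{eq:sigtuned}, since $4+\log2+\log(1+1/N)<5$ for $N\ge6$.
\end{proof}

In particular, \eqref{eq:sandwich} holds for $\Red^{2/7,\,5K/7}$ with $\epsilon=2.46\,L/K$, and this choice of parameters does not require knowledge of $L$. Once $N\ge236$, this approximation has smaller error than every monotone approximation of modulus at most $K$.

\subsection{Relationship with CVaR}

The continuation scheme of \cite{cz} relies on a link with CVaR and on nested feasible sets. RedVaR has both properties.

\begin{proposition}\label{prop:cvar}
For every $Z\in L^\infty$, the value $\Red^{r,\tau}(Z)$ is nonincreasing in $r$ and in $\tau$, is at most $\CVaR(Z)$, and tends to $\CVaR(Z)$ as $\tau\to0$.
\end{proposition}

\begin{proof}
The number $g_{r,\tau}(z)$ is the average of $ze^{-cz}$ over $c\in[r\tau,\tau]$, and $ze^{-cz}$ is nonincreasing in $c$. Thus $g_{r,\tau}(z)$ is nonincreasing in $r$ and in $\tau$, and is at most $z$. The first two claims follow from the monotonicity of CVaR and Lemma \ref{lem:red}, applied to the translates of $Z$. The limit equals $-\partial_c\log T_c(Z)$ at $c=0$, which is $\alpha^{-1}\int_{1-\alpha}^1q_Z(u)\,du=\CVaR(Z)$.
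\end{proof}

\subsection{Relationship with SigVaR}

\begin{proposition}\label{prop:sig}
For all $\mu,\tau>0$, $r\in[0,1)$ and $Z\in L^\infty$, we have $\Red^{r,\tau}(Z)\le\Sig^{\mu,\tau}(Z)$.
\end{proposition}

\begin{proof}
Let $\gamma=2\tau/(1+\mu)$. Considering the two signs of $z$ separately, we find
\[
k(z)=1+\frac{2(1-e^{-\tau z})}{\mu+e^{-\tau z}}\ge1+\frac{2(1-e^{-\tau z})}{\mu+1}=1+\gamma g_{0,\tau}(z)\ge1+\gamma g_{r,\tau}(z).
\]
Translate $Z$ so that $\Sig^{\mu,\tau}(Z)=0$. Then $\E[1+\gamma g_{r,\tau}(Z)]_+\le\alpha$. Taking $t=-1/\gamma$ in \eqref{eq:cvar} gives $\CVaR(g_{r,\tau}(Z))\le0$, and Lemma \ref{lem:red} applies.
\end{proof}

At a given $\tau$, the feasible set of RedVaR thus contains that of SigVaR for every $\mu$, with no assumption on densities. This comparison holds $\tau$ fixed, whereas Theorem \ref{thm:main} holds the bound on the modulus fixed.

\section{Computational Implementation}\label{sec:comp}

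Given scenarios $\xi_1,\dots,\xi_S$, formula \eqref{eq:cvar} turns the sample average version of \eqref{eq:redcon} into the nonlinear program
\begin{subequations}\label{eq:saa}
\begin{align}
\min_{x\in\mathcal X,\;t\in\Real,\;\phi\in\Real_+^S}\;\;&\varphi(x)\\
\text{s.t.}\;\;&\phi_i+t\ge g_{r,\tau}(f(x,\xi_i)),\qquad i=1,\dots,S,\label{eq:saarow}\\
&\alpha t+\frac1S\sum_{i=1}^S\phi_i\le0 .
\end{align}
\end{subequations}
All functions in \eqref{eq:saa} are smooth, and the program has as many variables and constraints as the one for CVaR. The exponential growth of $g_{r,\tau}$ at negative arguments can be removed by dividing \eqref{eq:saarow} by $1+e^{-\tau f(x,\xi_i)}$.

Following \cite{cz}, one can solve the CVaR problem first and then increase $\tau$ in stages. Since $g_{r,\tau}(z)$ is at most $z$ and is nonincreasing in $\tau$, the whole solution $(x,t,\phi)$ of each stage is feasible for the next.

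\section{Analytical Example}\label{sec:example}

The first example of \cite{cz} minimizes $x$ subject to $\Prob(\Xi\le x)\ge1-\alpha$, with $\Xi$ uniform on $[0,1]$. Here $L=1$, the optimal value is $1-\alpha$, and an approximation $R$ returns the value $R(\Xi)$. Theorems \ref{thm:mono} and \ref{thm:gen} therefore bound the optimality gap directly. For $r>0$, formula \eqref{eq:red} gives
\[
\Red^{r,\tau}(\Xi)-(1-\alpha)=\frac1{(1-r)\tau}\log\frac{1-e^{-r\tau\alpha}}{r(1-e^{-\tau\alpha})},
\]
and the case $r=0$ is the limit of this expression. The value $t=\Sig^{\mu,\tau}(\Xi)$, when it is at least $\tau^{-1}\log(2+\mu)$, solves
\[
\alpha\tau=\Big(2+\frac2\mu\Big)\log\frac{(2+\mu)(1+\mu e^{\tau(1-t)})}{2+2\mu}-\tau(1-t)-\log(2+\mu).
\]

For $\alpha=0.5$, the last iterate reported in \cite{cz} has $\mu=321$ and $\tau=662$. Table \ref{tab} evaluates the formulas above with $K=662$, so that $N=331$. At these values the gap of RedVaR with $r=2/7$ is already below the lower bound for all monotone approximations.

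\begin{table}[ht]
\centering
\caption{Optimality gaps for $\alpha=0.5$ and modulus at most $662$, for the exact distribution.}
\label{tab}
\medskip
\begin{tabular}{|l|c|}
\hline
Approximation & Gap\\
\hline
CVaR & $0.25$\\
SigVaR, $\mu=321$, $\tau=662$ & $0.00973$\\
RedVaR, $r=0$, $\tau=662$ & $0.00876$\\
Any monotone approximation (Theorem \ref{thm:mono}) & $\ge0.00423$\\
RedVaR, $r=2/7$, $\tau=3310/7$ & $0.00371$\\
Any approximation (Theorem \ref{thm:gen}) & $\ge0.00226$\\
\hline
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec:final}

Among approximations that satisfy Assumption \ref{asm}, small error forces a large modulus of weak convexity. For a given modulus, tuned SigVaR has the optimal leading error term in the monotone class. Dropping monotonicity gains a factor of order $\log(\alpha K/L)$ and no more, and RedVaR realizes this gain.

The modulus is a worst case over all bounded variables and directions, including the discrete ones that arise from sampling. The curvature met on a particular problem may be much smaller. The error bounds concern a single CC under its exact distribution, and we have not tested \eqref{eq:saa} with a solver. Two constants in Theorem \ref{thm:main} remain undetermined: the additive constant in the monotone case, and the factor between $1.5$ and $2.46$ in the general case.

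\end{document}
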